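# The accuracy limit of deterministic truncated SVD with limited memory

Claude

*Autonomous unpublished manuscript*

**Summary**

This paper asks how accurately a truncated singular value decomposition (SVD) can be computed with little memory and no randomization. Consider any deterministic method that reads the columns of an $n\times n$ matrix in $p$ passes, keeps $b$ bits, and returns a subspace of dimension $r\le n/4$. Let $pb\le s$, where $n\le s\le n^2$. We prove that, on some matrix, its spectral error is at least $c\,(n^2/s)^{1/3}(\ln n)^{-3/2}$ times the optimal one. Nothing is assumed about the operations that the method performs. For fixed rank, the exponent $1/3$ is exact: a deterministic method with $O(\log n)$ passes and $O(s\log^2 n)$ stored numbers attains it up to logarithmic factors. Hence, at fixed rank, with nearly linear memory and polylogarithmically many passes, the best deterministic error factor is $n^{1/3+o(1)}$, whereas randomized methods achieve a constant. For $\sqrt n\le r\le n/4$, the lower bound shows that the one-pass factor $\sqrt{n/r}$ is optimal, up to logarithms, for memory of order $nr$.

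**KEYWORDS**

deterministic algorithms, lower bounds, singular value decomposition, spectral norm, streaming data

## 1 | INTRODUCTION

A truncated SVD is often needed for a matrix $X\in\mathbb R^{n\times N}$ that can be read only a few times and cannot be stored. We say that a method has *error factor* $\gamma$ if the spectral norm of its error never exceeds $\gamma\sigma_{r+1}(X)$, where $r$ is the target rank. Randomized subspace iteration achieves a constant factor, with high probability, using $O(\log n)$ passes and $O(nr)$ stored numbers [1]. The known deterministic guarantees are much weaker. The hierarchical one-pass method of Shishkin, Shalaginov, and Bopardikar [2] has factor $3\sqrt{n-r}\,(\log_2(n/r)+1)$; see also the related scheme of Iwen and Ong [3]. Frequent Directions [4, 5] has factor $O(\sqrt{n/r})$ with $O(nr)$ numbers.

The aim of [2] was to compete with randomized methods while keeping an error bound that holds with certainty. It is therefore important to know whether the polynomial factor is a weakness of particular schemes or a consequence of determinism, and how large it has to be.

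Published lower bounds do not answer this question. Those in [5, 6] concern the Frobenius error or the approximation of the whole matrix $XX^T$. Others restrict the method to linear sketches [7], matrix–vector products [8], or queries of individual entries [9]. The closest work is that of Price and Xun [10], which treats $r=1$. They show that a mergeable summary of $s$ bits cannot find the leading singular vector unless $\sigma_1/\sigma_2$ is at least of order $(n^2/s)^{1/4}$. They also show that this obstacle disappears for general randomized methods: one pass and nearly linear memory suffice when $\sigma_1/\sigma_2$ is polylogarithmic.

In this paper, we prove a lower bound for *all* deterministic methods. Let $s\in[n,n^2]$ bound the product of the number of passes and the number of memory bits, and put

$$\kappa=\frac{n^2}{s},\qquad \Gamma=\min\Big\{\kappa^{1/2},\ \max\big\{\kappa^{1/3},(\kappa r)^{1/4}\big\}\Big\}.\tag{1}$$

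For $N=n$ and $r\le n/4$, the error factor is at least $c\,\Gamma(\ln n)^{-3/2}$ (Theorem 2, our main result). To show that the exponent $1/3$ cannot be raised at fixed rank, we include a method that attains it (Theorem 1). That method uses several passes, and we make no claim about its running time.

The difficulty is that a method with a large error factor is obliged to do something useful only when $\sigma_1\gg\sigma_{r+1}$. We must therefore hide one large singular value from it without creating many others. We fix the memory contents at the boundaries of a sequence of column blocks, and then move all blocks along a common random walk while those contents stay unchanged. An entropy argument shows that the resistance to this motion is a positive semidefinite operator of small trace. Positivity lets us use the small trace twice, which gives the exponent $1/3$ instead of $1/4$.

Several tools have predecessors. The walk is a form of Eldan's stochastic localization [11], and the splitting of distributions is related to his measure decompositions [12]. Steering a walk away from a few bad directions is standard in discrepancy theory [13]. The determinant in our potential plays the role of Lewis's change of density [14]. Lemma 4 is an elementary version of the noncommutative John–Nirenberg inequality [15], proved with projections in the manner of [16, 17]. Expanding patterns of entries are used for deterministic linear algebra in [9].

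We use the following notation. The spectral norm is $\|\cdot\|$, the Euclidean length is $|\cdot|$, and $\langle A,B\rangle=\operatorname{Tr}(A^TB)$. The best rank-$h$ approximation of $A$ is $[A]_h$. We write $\Lambda=\ln n$. Positive constants $c,C$ may change from line to line. They may depend on $r$ in Section 3 and are absolute in Section 4.

Section 2 defines the problem and describes the method. Section 3 estimates its cost and accuracy. Section 4, which does not depend on Section 3, proves the lower bound. Section 5 collects the conclusions and the remaining questions.

## 2 | PROBLEM AND METHOD DESCRIPTION

**Definition 1.** A *deterministic method with $p$ passes and $b$ bits* reads the columns of $X$ from left to right $p$ times. Its state belongs to $\{0,1\}^b$. Each new state is an arbitrary function of the old state, the current column, its position, and the number of the pass. The final state determines a matrix $U\in\mathbb R^{n\times r}$ with orthonormal columns. The error is $\|X-UU^TX\|$.

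No factorization $UQV^T$ with this left factor has a smaller error. Thus, lower bounds under Definition 1 also apply to methods that return all three factors.

We need the following property of Frequent Directions [5]. Given an integer $\ell$, it reads the columns of a matrix $A$ with $d$ rows once, stores $O(d\ell)$ numbers, and returns $S$ such that

$$0\preceq AA^T-SS^T\preceq\frac{\|A-[A]_h\|_F^2}{\ell-h}\,I,\qquad 0\le h<\ell.\tag{2}$$

The idea of the method is to find a good starting vector for the power iteration inside one small block of the matrix. Only a few blocks are examined at any moment, so a large rank $\ell$ can be afforded for each.

Let $n\le s\le n^2$ and $K=\lceil\kappa^{1/3}\rceil$. Start with an empty $U$, and perform the following steps $r$ times with $Z=(I-UU^T)X$.

**I.** In one pass, find $f=\|Z\|_F^2$ and the longest column of $Z$. If $f=0$, complete $U$ arbitrarily and stop. If the longest column has squared length greater than $f/K$, normalize it, call it $w$, and go to Step IV.

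**II.** Divide the rows into $K$ groups of size at most $2n/K$. Divide the columns into $K$ consecutive groups, possibly empty, each of squared Frobenius norm at most $2f/K$. In one pass, record $f_{ij}=\|Z_{ij}\|_F^2$ for the resulting blocks $Z_{ij}$. For $q=1$, and for each $q\in\{1/2,1/4,\dots\}$ with $q\ge16\Lambda/K$, find by exhaustive search a set $\mathcal E_q$ of pairs $(i,j)$ with two properties:

- **(P1)** For each $j$, at most $2qK$ pairs $(i,j)$ belong to $\mathcal E_q$, and their values $f_{ij}$ sum to at most $16\Lambda qf/K$.
- **(P2)** The set $\mathcal E_q$ meets every nonempty product $\mathcal I\times\mathcal J$ of index sets for which $q\ge\min\{1,\,16\Lambda/\min(|\mathcal I|,|\mathcal J|)\}$.

**III.** Put $\zeta_q=qKf/n$. In one pass, for every $q$ and every $(i,j)\in\mathcal E_q$, apply Frequent Directions to $Z_{ij}$ with $\ell=1+\lceil f_{ij}/\zeta_q\rceil$. Release the memory at the end of each column group. Retain only the largest value of $\|S\|$ seen and the corresponding leading left singular vector. Extend that vector by zeros to $w\in\mathbb R^n$.

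**IV.** Compute $(ZZ^T)^hw$, where $h$ is a sufficiently large multiple of $\Lambda$. Normalize it and append it to $U$. If it vanishes, append any unit vector orthogonal to $U$.

## 3 | ASYMPTOTICAL COST AND ACCURACY OF THE METHOD

**Theorem 1.** *Let $r$ be fixed, $n\ge n_0(r)$, and $n\le s\le n^2$. In exact arithmetic, the method uses $O(\Lambda)$ passes, stores $O(s\Lambda^2)$ numbers, and returns $U$ such that*

$$\|X-UU^TX\|\le C\kappa^{1/3}\Lambda^{3/2}\sigma_{r+1}(X).$$

We first verify that the steps can be carried out.

**Lemma 1.** *The sets $\mathcal E_q$ exist, and Steps I–IV store $O(s\Lambda^2)$ numbers.*

*Proof.* For $q=1$, take all pairs. Otherwise, call a pair *light* if $f_{ij}\le4qf/K$, and select every light pair independently with probability $q$.

Fix $j$. By the Chernoff bound, more than $2qK$ pairs are selected with probability at most $e^{-qK/3}\le n^{-5}$. In units of $4qf/K$, the selected values $f_{ij}$ form a sum of independent variables in $[0,1]$ with total mean at most $1/2$. The exponential of this sum has mean less than $3$. Hence, the sum exceeds $4\Lambda$ with probability at most $3n^{-4}$.

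Let $\mathcal I\times\mathcal J$ be as in (P2). For each $j$, at most $1/(2q)\le|\mathcal I|/2$ pairs are not light. The product is therefore missed with probability at most

$$e^{-q|\mathcal I||\mathcal J|/2}\le n^{-4(|\mathcal I|+|\mathcal J|)}.$$

There are at most $n^{|\mathcal I|+|\mathcal J|}$ products of the given sizes. A union bound shows that (P1) and (P2) hold together with positive probability.

Step II stores $O(K^2\Lambda)=O(n\Lambda)$ numbers. For one $q$ and one column group, (P1) bounds the memory of Step III by a constant times

$$\frac{2n}{K}\Big(4qK+\frac{16\Lambda n}{K^2}\Big)\le 8n+32\Lambda s.$$

There are $O(\Lambda)$ values of $q$. Steps I and IV store $O(nr)$ numbers. □

**Lemma 2.** *There are constants $A_0,c>0$ such that, if $Z\ne0$ and $\|Z\|\ge A_0K\Lambda^{3/2}\sigma_{r+1}(Z)$, then Steps I–III return a unit vector with $|Z^Tw|\ge c\|Z\|/(K\Lambda)$.*

*Proof.* The claim is clear if $w$ is chosen in Step I. Otherwise, factor $[Z]_r$ so that its entries are $u_x^Tv_y$, where the vectors $u_x\in\mathbb R^r$ are the rows of a matrix with orthonormal columns. Give the pair $(x,y)$ the weight $|u_x|^2|v_y|^2$. The total weight is $r\|[Z]_r\|_F^2$, and the weighted mean of $\cos^2\angle(u_x,v_y)$ is $1/r$. Pairs with squared cosine at least $1/(2r)$ thus carry at least a fraction $1/(2r)$ of the weight.

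Partition the unit sphere of $\mathbb R^r$ into $O(1)$ cells of diameter at most $1/(8\sqrt r)$, and classify the vectors by direction. Some pair of cells contains one of the pairs just described and carries weight at least $c\|Z\|^2$. Throughout this pair of cells, the cosine is at least $1/(4\sqrt r)$ in modulus. Let $\alpha_i$ and $\beta_j$ be the fractions of the squared lengths in the two cells that fall in row group $i$ and column group $j$. Each block of $[Z]_r$ has rank at most $r$, so

$$\|([Z]_r)_{ij}\|^2\ge r^{-1}\|([Z]_r)_{ij}\|_F^2\ge c\,\alpha_i\beta_j\|Z\|^2 .$$

Since $\sum_{l\le K}1/l\le2\Lambda$, sorting the $\alpha_i$ gives a nonempty set $\mathcal I$ on which $\alpha_i\ge1/(2\Lambda|\mathcal I|)$. Choose $\mathcal J$ in the same way. Passing from $[Z]_r$ to $Z$ changes each block norm by at most $\sigma_{r+1}(Z)$. For large $A_0$, we obtain

$$\|Z_{ij}\|^2\ge\frac{c\|Z\|^2}{|\mathcal I||\mathcal J|\Lambda^2},\qquad (i,j)\in\mathcal I\times\mathcal J.\tag{3}$$

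By (P2), one of these blocks belongs to some $\mathcal E_q$ with $q\le32\Lambda K/(|\mathcal I||\mathcal J|)$. As $f\le r\|Z\|^2+n\sigma_{r+1}^2(Z)$,

$$\zeta_q\le\frac{32\|Z\|^2}{|\mathcal I||\mathcal J|\Lambda^2}\Big(\frac{rK^2\Lambda^3}{n}+\frac1{A_0^2}\Big).$$

We have $K\le2n^{1/3}$, so this is at most half of the right-hand side of (3) when $n$ and $A_0$ are large. By (2) with $h=0$, the sketch of that block satisfies $\|S\|\ge c\|Z\|/(K\Lambda)$. The left inequality in (2) shows that $|Z^Tw|$ is at least the largest value of $\|S\|$. □

*Proof of Theorem 1.* Only the error remains to be estimated. Suppose that $r'$ columns of $U$ are still to be found and that

$$\sigma:=\sigma_{r'+1}(Z)\le2^{r-r'}\sigma_{r+1}(X),$$

which is true at the start. If $\|Z\|\le A_0K\Lambda^{3/2}\sigma$, the required estimate holds, because further columns cannot increase the error.

Otherwise, Lemma 2 applies. Enlarging $A_0$ if necessary, we have $|Z^Tw|\ge2\sigma$. Let $y$ be the vector appended in Step IV. By Jensen's inequality, $|(ZZ^T)^hw|\ge|Z^Tw|^{2h}$. The distance from $y$ to the leading $r'$-dimensional left singular subspace of $Z$ is therefore at most

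$$(\sigma/|Z^Tw|)^{2h}\le 2^{1-2h}CK\Lambda\,\sigma/\|Z\|\le\sigma/\|Z\|.$$

Let $y'$ be the normalized projection of $y$ on that subspace. The matrix $(I-y'y'^T)[Z]_{r'}$ has rank less than $r'$, and $\|yy^T-y'y'^T\|\le\sigma/\|Z\|$. Hence, $\sigma_{r'}((I-yy^T)Z)\le2\sigma$, which continues the induction. At $r'=0$, the error is at most $2^r\sigma_{r+1}(X)$. □

*Remark 1.* For $n\times n$ integer matrices with entries bounded by $n^2$, numbers of $O(\Lambda^2)$ bits suffice. If $\operatorname{rank}X\le r$, a maximal independent set of columns can be kept exactly. Otherwise, a nonzero integer minor gives $\sigma_{r+1}(X)\ge n^{-3r}$, so absolute errors $n^{-C}$ affect only the constants. Squared lengths in Steps I and II can be rounded upward. Inequality (2) is a sum of estimates for single columns, so its rounding errors add. Step IV amplifies errors by at most $n^{O(\Lambda)}$. Thus, the method fits Definition 1 with $pb=O(s\Lambda^5)$.

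## 4 | LIMIT OF ACCURACY

**Theorem 2.** *Let $1\le r\le n/4$ and $n\le s\le n^2$, and define $\Gamma$ by (1). For every deterministic method with $pb\le s$, there is a nonzero $n\times n$ integer matrix $X$, with entries bounded by $n^2$, on which its output satisfies*

$$\|X-UU^TX\|\ \ge\ \tfrac12\|X\|\ \ge\ c\,\Gamma\Lambda^{-3/2}\,\sigma_{r+1}(X).$$

We record the consequences before giving the proof. The first uses only $\Gamma\ge\kappa^{1/3}$.

**Corollary 1.** *For $r\le n/4$, a deterministic method with error factor $\gamma$ satisfies $\max(pb,n)\ge c\,n^2\gamma^{-3}\Lambda^{-9/2}$.*

The second combines Theorems 1 and 2 with Remark 1.

**Corollary 2.** *Fix $r$ and a sufficiently large constant $D$. On $n\times n$ integer matrices with entries bounded by $n^2$, the best error factor of a deterministic method with $\Lambda^D$ passes and $n\Lambda^D$ bits is $n^{1/3}$, up to powers of $\Lambda$.*

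Finally, $\Gamma=\kappa^{1/2}$ whenever $r\ge\kappa$. On the other hand, take $\ell=2r$ and $h=r$ in (2), and let $U$ consist of the leading $r$ left singular vectors of $S$. The error factor is then at most $\sqrt{1+n/r}$.

**Corollary 3.** *Let $\sqrt n\le r\le n/4$. Every deterministic method with $pb\le nr\Lambda^{O(1)}$ has error factor at least $\sqrt{n/r}\,\Lambda^{-O(1)}$. This matches the one-pass guarantee of Frequent Directions up to powers of $\Lambda$.*

Theorem 2 will follow from a statement about partitions. We write an $n\times km$ matrix as $m$ blocks of $k$ columns each. A *product set* is a set $\mathcal F_1\times\dots\times\mathcal F_m$ with $\mathcal F_j\subset\mathbb R^{n\times k}$.

**Proposition 1.** *Let $n\ge4$, $km\le n$, $0<\tau\le1/4$, and $1\le s\le\tau nk$. Suppose that $\mathbb R^{n\times km}$ is partitioned into at most $2^{ms}$ product sets, and that each part is assigned a matrix $U$ with $n$ rows and at most $n/4$ columns. Then some part contains a matrix*

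$$X=va^T+E+G$$

*with entries bounded by $5\sqrt n$, such that $U^Tv=0$ for the matrix $U$ of that part, and*

$$|v||a|\ge c\sqrt{nm},\qquad\|G\|\le C\sqrt n\,\Lambda^{3/2},\tag{4}$$

$$\|E\|\le C\sqrt{(\tau^2m+1)n\Lambda},\qquad\|E\|_F\le C\sqrt{\tau nm}.\tag{5}$$

We use two published estimates. First [18], a standard Gaussian $n\times k$ matrix has mean norm at most $\sqrt n+\sqrt k$, and its norm exceeds $\sqrt n+\sqrt k+t$ with probability at most $e^{-t^2/2}$.

The second is the matrix Freedman inequality [19]. Let $Y$ be the final value of a martingale of $d_1\times d_2$ matrices that starts at zero and has increments $\Delta$ with $\|\Delta\|\le\beta$. Let $W$ be the larger of the norms of $\sum\mathbb E[\Delta\Delta^T\mid\text{past}]$ and $\sum\mathbb E[\Delta^T\Delta\mid\text{past}]$. Then

$$\Pr\{\|Y\|\ge t,\ W\le\omega\}\le(d_1+d_2)\exp\Big(-\frac{t^2}{2\omega+2\beta t/3}\Big).\tag{6}$$

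### Stable laws

Put $\eta=\tau e^{-80k}/(10n)$. Let $\mathcal G$ be the finite set of $n\times k$ matrices with entries in $\eta\mathbb Z$ and norm at most $5\sqrt n$. This fine grid serves only to make all distributions finite. A *law* is a probability distribution $\nu$ on $\mathcal G$. If $Y$ has law $\nu$ and mean $M$, define

$$\Omega(\nu)=\frac1n\mathbb E(Y-M)^T(Y-M)+\frac{\eta^2}{12}I,\qquad 0\prec\Omega(\nu)\preceq26I.$$

By the law of total variance, $\Omega$ is concave: its average over the components of a mixture is at most its value at the mixture, in the semidefinite order. Consequently, $\ln\det\Omega(\nu)$ is concave in $\nu$.

For $0\le\theta<1$, define three self-adjoint operators on $\mathbb R^{n\times k}$:

$$\Sigma(\Theta)=\mathbb E\,\langle\Theta,Y-M\rangle(Y-M),\qquad\mathcal O(\Theta)=\Theta\Omega,\qquad\mathcal D_\theta=\mathcal O-(1-\theta)\Sigma.$$

Directly from the definitions, for every $y\in\mathbb R^k$,

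$$\sum_{i=1}^n\langle e_iy^T,\mathcal D_\theta(e_iy^T)\rangle=n\Big(\theta\,y^T\Omega y+(1-\theta)\frac{\eta^2}{12}|y|^2\Big).\tag{7}$$

With $H$ denoting Shannon entropy in natural units, introduce the potential

$$\Phi_\theta(\nu)=\frac{nk}2\ln\frac{2\pi e}{\eta^2}-H(\nu)+\frac{(1-\theta)n}2\ln\det\Omega(\nu).$$

**Definition 2.** A law $\nu$ is *$\theta$-stable* if, in every representation of $\nu$ as a finite mixture of laws, the average of $\Phi_\theta$ over the components is at least $\Phi_\theta(\nu)$.

Given $\Theta$, put $g(Y)=\langle\Theta,Y-M\rangle$. If $|g|\le1$ on $\mathcal G$, then $\nu$ is the equal mixture of the two *tilted* laws $\nu_\pm=(1\pm g)\nu$. Their means are $M\pm\Sigma(\Theta)$.

**Lemma 3.**

*(a) Every law has $\Phi_0(\nu)\ge0$.*

*(b) Every law $\nu$ is a finite mixture of $\theta$-stable laws over which $\Phi_\theta$ averages to at most $\Phi_\theta(\nu)$.*

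*(c) A $\theta$-stable law has $\mathcal D_\theta\succeq0$.*

*(d) If $\mathcal D_\theta\succeq0$, then*

$$\frac{\Phi_\theta(\nu_+)+\Phi_\theta(\nu_-)}2-\Phi_\theta(\nu)\le\frac{\langle\Theta,\mathcal D_\theta\Theta\rangle}{2(1-\theta)}+\max_{\mathcal G}g^4.$$

*Proof.* (a) Add independent uniform noise on $[-\eta/2,\eta/2]$ to every entry of $Y$. The result has differential entropy $H(\nu)+nk\ln\eta$. Comparison with the Gaussian matrix of mean $M$ whose rows are independent with covariance $\Omega$ bounds this entropy by $\frac n2\ln\det(2\pi e\Omega)$.

(b) The function $\Phi_\theta$ is continuous on a finite-dimensional simplex, so the convex hull of its graph is compact. Write the lowest point of that hull above $\nu$ as a convex combination of points of the graph, with positive weights. Each component is stable, since otherwise splitting it would give a lower point.

(c), (d) For $|g|\le1$,

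$$\tfrac12\big[(1+g)\ln(1+g)+(1-g)\ln(1-g)\big]\le\tfrac12g^2+g^4.$$

Thus, tilting lowers the average entropy by at most $\frac12\langle\Theta,\Sigma\Theta\rangle+\max g^4$. The average of $\Omega(\nu_\pm)$ is $\Omega-\Sigma(\Theta)^T\Sigma(\Theta)/n$. By concavity of $\ln\det$, the left-hand side in (d) is, for any law, at most

$$\tfrac12\big\langle\Theta,\big(\Sigma-(1-\theta)\Sigma\mathcal O^{-1}\Sigma\big)\Theta\big\rangle+\max g^4.\tag{8}$$

Put $\mathcal S=\mathcal O^{-1/2}\Sigma\mathcal O^{-1/2}\succeq0$. If $\nu$ is stable, then (8) is nonnegative. Letting $\Theta$ tend to zero gives $\mathcal S\succeq(1-\theta)\mathcal S^2$. Hence, $(1-\theta)\mathcal S\preceq I$, which is (c).

Whenever $(1-\theta)\mathcal S\preceq I$, we also have

$$\mathcal S-(1-\theta)\mathcal S^2\preceq\frac{I-(1-\theta)\mathcal S}{1-\theta}.$$

Substitution into (8) gives (d). □

The next lemma will control the noise created by repeated splitting.

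**Lemma 4.** *Let $A_1,\dots,A_q$ be random positive semidefinite $d\times d$ matrices adapted to a filtration $(\mathcal H_t)$ on a finite probability space. Suppose that $\mathbb E[\sum_{u\ge t}A_u\mid\mathcal H_t]\preceq I$ for every $t$. Then, for every integer $h\ge1$,*

$$\Pr\Big\{\Big\|\sum_tA_t\Big\|>3h^2\Big\}\le d\,2^{-h}.$$

*Proof.* Note that $A_t\preceq I$. We construct subspaces $\mathbb R^d=V_t^0\supset V_t^1\supset\cdots$, starting with $V_1^l=\{0\}$ for $l\ge1$. Let $P_t^l$ be the orthogonal projector on $V_t^l$, and put

$$Q_t^l=P_t^l-P_t^{l+1},\qquad S_t^l=\sum_{u\le t}Q_u^lA_uQ_u^l.$$

Define $V_{t+1}^{l+1}$ as the span of the eigenvectors of $S_t^l$ with eigenvalues at least $2$.

Such an eigenvector is annihilated by the next increment of $S^l$, so it keeps its eigenvalue. It follows that the subspaces grow with $t$. They remain nested, because the range of $S_t^l$ lies in $V_t^l\subset V_{t+1}^l$. Each increment acts only where the previous eigenvalues are less than $2$, so $\|S_t^l\|\le3$.

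With $P_0^l=0$, summation by parts gives

$$2\dim V_{q+1}^{l+1}\le\operatorname{Tr}S_q^l\le\sum_t\operatorname{Tr}(P_t^lA_t)=\sum_t\operatorname{Tr}\Big((P_t^l-P_{t-1}^l)\sum_{u\ge t}A_u\Big).$$

The differences $P_t^l-P_{t-1}^l$ are $\mathcal H_t$-measurable projectors. By the hypothesis, the last expression has mean at most $\mathbb E\dim V_{q+1}^l$. Therefore, $\mathbb E\dim V_{q+1}^h\le d2^{-h}$.

If $V_{q+1}^h=\{0\}$, then $\sum_{l<h}Q_t^l=I$ for all $t$. The Cauchy–Schwarz inequality then gives $A_t\preceq h\sum_{l<h}Q_t^lA_tQ_t^l$. Summing over $t$ yields $\sum_tA_t\preceq3h^2I$. □

### Construction of the matrix

From now on, the assumptions of Proposition 1 are in force. We begin by choosing the part.

**Lemma 5.** *One can choose at random, with finitely many outcomes, a part $\mathcal F_1\times\dots\times\mathcal F_m$ and $\tau$-stable laws $\nu_j^0$ supported in $\mathcal F_j$, so that the matrices $\Omega_j^0=\Omega(\nu_j^0)$ satisfy*

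$$\sum_j\mathbb E\ln\det\big(26(\Omega_j^0)^{-1}\big)\le8km.\tag{9}$$

*Moreover, if the blocks of $X^0$ are then drawn independently from these laws, $\mathbb E\|X^0\|\le5\sqrt n$.*

*Proof.* Condition a standard Gaussian $n\times k$ matrix on having norm at most $4\sqrt n$, an event of probability at least $1-e^{-2n}$. Let $\varsigma\le2$ be the mean square of its entries. Its differential entropy is at least $\frac{nk}2(\ln2\pi+\varsigma)-\ln2$.

Round this matrix to the grid, and call the resulting law $\pi_0$. Then $H(\pi_0)+nk\ln\eta$ is at least that differential entropy, and $\operatorname{Tr}\Omega(\pi_0)\le k(\varsigma+2\eta)$. Using $\ln\det\Omega\le\operatorname{Tr}\Omega-k$, we obtain

$$\Phi_\tau(\pi_0)\le\tfrac12\tau nk+\eta nk+\ln2.$$

Draw $m$ independent blocks from $\pi_0$, and take the part that contains them. Since the part is a product set, the blocks remain independent conditionally on it. Conditioning lowers their total entropy by at most $ms\ln2$ on average. By concavity, it does not raise the average of $\ln\det\Omega$.

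Split each conditional law by Lemma 3(b), and choose the components $\nu_j^0$ independently according to their weights. Then

$$\frac1m\sum_j\mathbb E\Phi_\tau(\nu_j^0)\le\tfrac12\tau nk+\eta nk+(s+1)\ln2\le2\tau nk.$$

By Lemma 3(a), $\Phi_\tau\ge-\frac{\tau n}2\ln\det\Omega$. Since $\ln26<4$, inequality (9) follows.

Unconditionally, the blocks of $X^0$ are independent with law $\pi_0$. Thus, $X^0$ is a rounded Gaussian matrix conditioned on an event of probability at least $1/2$. Its mean norm is at most $4\sqrt n+1\le5\sqrt n$. □

Let $U$ be the matrix assigned to the chosen part. Call block $j$ *usable* if $\ln\det(26(\Omega_j^0)^{-1})\le160k$. These logarithms are nonnegative, so by (9) the expected number of unusable blocks is at most $m/20$.

For a usable block, every eigenvalue of $\Omega_j^0$ is at least $26e^{-160k}$, and the largest is at least $26e^{-160}$. Choose a leading eigenvector $a_j$, scaled so that

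$$a_j^T(\Omega_j^0)^{-1}a_j=1,\qquad|a_j|\ge c.\tag{10}$$

Put $\delta=1/3120$ and $\varepsilon^2=\delta n/L$. The integer $L$ will be taken sufficiently large in terms of all other parameters.

Starting from $v=0$ and $\nu_j=\nu_j^0$, we perform the four steps below $L$ times. We write $M_j$ and $\Omega_j$ for the mean and the matrix $\Omega$ of the current law $\nu_j$, and $\mathcal D^{(j)}$ for its operator $\mathcal D_{2\tau}$. Initially, the usable blocks are *active*. The law of an inactive block is never changed.

**I.** For every active block, put $z_j=\Omega_j^{-1}a_j$. Define symmetric $n\times n$ matrices $B_j$ and $B$ by

$$w^TB_jw=\langle wz_j^T,\mathcal D^{(j)}(wz_j^T)\rangle,\qquad B=\sum_{j\text{ active}}B_j.$$

**II.** Let $\mathcal W$ be the orthogonal complement of the span of $v$, the columns of $U$, and the eigenvectors of $B$ with eigenvalues greater than $24\tau m$. Choose $w$ uniformly from an orthonormal basis of $\mathcal W$, and give it a uniformly random sign. Replace $v$ by $v+\varepsilon w$.

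**III.** Replace every active law $\nu_j$ by its tilt $(1+\langle\Theta_j,Y-M_j\rangle)\nu_j$, where $\Theta_j=\varepsilon(1-2\tau)wz_j^T$.

**IV.** Split each tilted law by Lemma 3(b) with $\theta=2\tau$. One block at a time, replace it by a component drawn independently according to its weight. Declare the block inactive if its new law violates $\Omega_j\succeq\frac12\Omega_j^0$.

We check that these steps are well defined. At the start of each round, every law is $\tau$-stable or $2\tau$-stable. Since $\mathcal D_{2\tau}\succeq\mathcal D_\tau$, Lemma 3(c) gives

$$0\preceq\mathcal D^{(j)}\preceq\mathcal O\preceq26I,\qquad\Sigma\preceq52I\tag{11}$$

for every block. For an active block, (10) gives $z_j^T\Omega_jz_j\le2$, and the choice of $\eta$ gives $\frac{\eta^2}{12}I\preceq\tau\Omega_j$. By (7) and (11),

$$\sum_i\langle e_iy^T,\mathcal D^{(j)}(e_iy^T)\rangle\le3\tau n\,y^T\Omega_jy,\qquad0\preceq B_j\preceq2I,\qquad\operatorname{Tr}B_j\le6\tau n.\tag{12}$$

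Thus, at most $n/4$ eigenvalues of $B$ exceed $24\tau m$. It follows that

$$\dim\mathcal W\ge n/4,\qquad w^TBw\le24\tau m\quad\text{for all unit }w\in\mathcal W.\tag{13}$$

The vectors $z_j$ are bounded independently of $L$. Hence, the tilting functions are $O(\varepsilon)$, uniformly, and the tilts are legitimate for large $L$.

Because of the random sign, each sequence of laws $\nu_j$ is a martingale. Its supports stay in $\mathcal F_j$. Each $w$ is orthogonal to the current $v$ and to the columns of $U$, so at the end

$$|v|^2=\delta n,\qquad U^Tv=0.\tag{14}$$

**Lemma 6.** *With probability at least $4/5$, at least $m/2$ blocks are active at the end.*

*Proof.* By Lemma 3(d) and (13), Step III raises the mean of $\sum_j\Phi_{2\tau}(\nu_j)$ by at most $12\tau m\varepsilon^2+O(\varepsilon^4)$. For large $L$, this is at most $13\tau m\varepsilon^2$. Step IV does not raise it. The total increase is therefore at most $13\tau m\delta n$.

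On the other hand, $\nu_j^0$ is $\tau$-stable and is a finite mixture of the possible final laws. Hence, the mean of $\Phi_\tau(\nu_j)$ at the end is at least its initial value. Let $\Omega_j^L$ be the final value of $\Omega_j$. Since $\Phi_{2\tau}=\Phi_\tau-\frac{\tau n}2\ln\det\Omega$, subtraction gives

$$\sum_j\mathbb E\big(\ln\det\Omega_j^0-\ln\det\Omega_j^L\big)\le26\delta m.$$

Let $\omega_{j1},\dots,\omega_{jk}$ be the eigenvalues of $(\Omega_j^0)^{-1}\Omega_j^L$. Concavity of $\Omega$ gives $\mathbb E\sum_i\omega_{ji}\le k$. Consequently,

$$\mathbb E\sum_{j,i}(\omega_{ji}-1-\ln\omega_{ji})\le26\delta m.$$

All terms are nonnegative. A block deactivated in Step IV has some $\omega_{ji}<1/2$, and so contributes more than $\ln2-1/2>1/6$. The expected number of such blocks is at most $156\delta m=m/20$. Together with the unusable blocks, this makes at most $m/10$. Markov's inequality completes the proof. □

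Step III moves the mean of an active block by

$$\varepsilon(1-2\tau)\Sigma(wz_j^T)=\varepsilon wa_j^T-\varepsilon\mathcal D^{(j)}(wz_j^T).\tag{15}$$

Let $F$ be the $n\times km$ matrix whose active blocks are $\mathcal D^{(j)}(wz_j^T)$ and whose other blocks vanish. Let $\widetilde E$ be the sum of the matrices $-\varepsilon F$ over all rounds.

**Lemma 7.** *With probability at least $9/10$, the matrix $\widetilde E$ satisfies both inequalities (5).*

*Proof.* We condition on the past and consider one round. The random sign gives $\mathbb EF=0$. Let $\mathcal D$ act as $\mathcal D^{(j)}$ on the active blocks and as zero on the others.

For fixed $Y\in\mathbb R^{n\times km}$, the quantity $\langle Y,F\rangle$ is a linear functional of $w\in\mathcal W$. Its mean square over an orthonormal basis is its squared norm divided by $\dim\mathcal W$. The Cauchy–Schwarz inequality for the positive semidefinite operator $\mathcal D$ gives $\langle Y,F\rangle^2\le\langle Y,\mathcal DY\rangle\,w^TBw$. By (13),

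$$\mathbb E\langle Y,F\rangle^2\le\frac{96\tau m}n\langle Y,\mathcal DY\rangle.$$

Take $Y=e_iy^T$ and sum over $i$. The first inequality of (12) supplies a second factor $\tau$:

$$\mathbb E|Fy|^2\le C\tau^2m|y|^2.$$

Next, take $Y=xe_l^T$ with $|x|=1$. This matrix is supported in a single block, so the Cauchy–Schwarz inequality involves only one $B_j$. By (11) and (12), $\langle Y,F\rangle^2\le52$ for all unit $w$. Hence, $\mathbb E\langle Y,F\rangle^2\le208/n$. Summation over the $km\le n$ columns gives

$$\mathbb E|F^Tx|^2\le208.$$

Finally, $\mathcal D^2\preceq26\mathcal D$ gives $\|F\|_F^2\le26\,w^TBw\le C\tau m$.

Since $L\varepsilon^2=\delta n$, the parameter $W$ in (6) is at most $C(\tau^2m+1)n$. For large $L$, the increments have norm at most $1$. Thus, (6) gives the first inequality of (5). Orthogonality of martingale increments gives $\mathbb E\|\widetilde E\|_F^2\le C\tau nm$, and Markov's inequality gives the second. □

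After the last round, draw the blocks $X_j$ independently from the final laws, one at a time. Regard each draw as a last move of the mean, from $M_j$ to $X_j$. Let $R$ be the $n\times km$ matrix obtained by adding these moves and all moves of the means in Step IV.

**Lemma 8.** *With probability at least $9/10$, we have $\|R\|\le C\sqrt n\,\Lambda^{3/2}$.*

*Proof.* List these moves in chronological order, inserting zero moves for inactive blocks in Step IV. Each has conditional mean zero, is supported in one block, and has norm at most $10\sqrt n$. Let $\mathcal H_u$ be the whole history just before move $u$. Let $A_u$ be the conditional covariance operator of that move on $\mathbb R^{n\times km}$. It is $\mathcal H_u$-measurable and acts on one block only.

At any such moment, every block has either a law satisfying (11) or one tilt of such a law. A tilt has relative density at most $2$, so the covariance operator of every block is at most $104I$.

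For each $j$, the means $M_j$ form a martingale ending at $X_j$, and the conditional law of $X_j$ is the current $\nu_j$. By orthogonality of martingale increments, the expected covariances of all future increments of $M_j$ sum to at most $104I$. The moves under consideration are among these increments. Therefore,

$$\mathbb E\Big[\sum_{u'\ge u}A_{u'}\ \Big|\ \mathcal H_u\Big]\preceq104I.$$

Apply Lemma 4 to $A_u/104$, with $d\le n^2$ and $h=\lceil\log_2(20n^2)\rceil$. With probability at least $19/20$, we get $\|\sum_uA_u\|\le C\Lambda^2$. On this event, summation over rows or over columns shows that the parameter $W$ in (6) is at most $Cn\Lambda^2$. Inequality (6) with $\beta=10\sqrt n$ completes the proof. □

*Proof of Proposition 1.* Let $M^0$ be the matrix of initial means, and draw $X^0$ as in Lemma 5. By Jensen's inequality, $\mathbb E\|M^0\|\le\mathbb E\|X^0\|\le5\sqrt n$. Hence, $\|M^0\|+\|X^0\|\le100\sqrt n$ with probability at least $9/10$. Fix an outcome in which this inequality and the conclusions of Lemmas 6–8 all hold.

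If block $j$ is active at the end, summing (15) and the other moves gives

$$X_j=va_j^T+\widetilde E_j+M_j^0+R_j.$$

Form $X$ from these blocks and from the blocks $X_j^0$ for all other $j$. Every block lies in $\mathcal F_j\cap\mathcal G$, so $X$ belongs to the chosen part and has the required bound on its entries.

Let $a$ and $E$ consist of $a_j$ and $\widetilde E_j$ on the active blocks and of zeros elsewhere. Then $G=X-va^T-E$ has norm at most $\|M^0\|+\|R\|+\|X^0\|$. Statements (4), (5), and $U^Tv=0$ now follow from (10), (14), and Lemmas 6–8. □

It remains to apply the proposition to a method.

*Proof of Theorem 2.* We choose a small absolute constant $\tau_0\le1/4$, and then a large one, $C_0$. If $\Gamma\le C_0\Lambda^{3/2}$, the identity matrix satisfies the theorem with $c=1/(2C_0)$. Otherwise, put

$$\tau=\frac{\tau_0\Gamma^2}\kappa,\qquad k=\Big\lceil\frac n{\tau_0\Gamma^2}\Big\rceil,\qquad m=\Big\lfloor\frac nk\Big\rfloor.$$

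Since $\Gamma^2\le\kappa\le n$, we have

$$\tau\le\tau_0,\qquad s\le\tau nk,\qquad\tau_0\Gamma^2/4\le m\le\tau_0\Gamma^2.$$

Given a real $n\times km$ matrix $X$, round the entries of $nX$ to integers, append zero columns to obtain a square matrix, and run the method. If an entry exceeds $n^2$ in modulus, replace it by zero. Record the state after each of the $m$ blocks in every pass.

This record has at most $ms$ bits and determines $U$. A prescribed record imposes a separate condition on each block: in every pass, the block must lead from a prescribed entry state to a prescribed exit state. Thus, the records partition $\mathbb R^{n\times km}$ into at most $2^{ms}$ product sets.

Take $X$ from Proposition 1. The rounded entries of $nX$ are at most $5n^{3/2}+1\le n^2$ in modulus, because $n\ge\Gamma^2$ is large. After division by $n$, the rounding error has norm at most $1/2$, and we absorb it into $G$. Scaling and zero columns do not affect the assertion of the theorem, so it suffices to verify it for this modified $X$.

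Put $\lambda=|v||a|\ge c\sqrt{nm}$. By (5), $\|E\|\le\|E\|_F\le\lambda/6$ if $\tau_0$ is small. By (4), $\|G\|\le\lambda/6$ if $C_0$ is large. Since $U^Tv=0$,

$$\|X-UU^TX\|\ge\tfrac23\lambda\ge\tfrac12\|X\|\ge\tfrac13\lambda\ge c\,\Gamma\sqrt n.\tag{16}$$

On the other hand,

$$\sigma_{r+1}(X)\le\sigma_r(E)+\|G\|\le\min\{\|E\|,\ \|E\|_F/\sqrt r\}+\|G\|.$$

By (1), at least one of two cases occurs.

1. If $\Gamma\le\kappa^{1/3}$, then $\tau^2m\le\Gamma^6/\kappa^2\le1$, and (5) gives $\|E\|\le C\sqrt{n\Lambda}$.
2. If $\Gamma\le(\kappa r)^{1/4}$, then $\tau m\le\Gamma^4/\kappa\le r$, and (5) gives $\|E\|_F/\sqrt r\le C\sqrt n$.

In both cases, $\sigma_{r+1}(X)\le C\sqrt n\,\Lambda^{3/2}$. Comparison with (16) proves the theorem. □

## 5 | CONCLUSION

We list what has been established and what remains open.

**Accuracy:** At fixed rank, with nearly linear memory and polylogarithmically many passes, the optimal deterministic error factor is $n^{1/3}$ up to logarithms. A polynomial factor in estimates such as that of [2] is therefore unavoidable under these resource limits.

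**Memory efficiency:** For $r\le n/4$, a deterministic method with a constant error factor needs $pb\ge cn^2/\Lambda^{9/2}$. With polylogarithmically many passes, it must keep almost as much information as the whole matrix $XX^T$. Randomized subspace iteration keeps $O(nr)$ numbers.

**Parallel implementation:** The lower bound uses only the partition into product sets. It therefore also holds when the $m$ blocks from the proof of Theorem 2 are held by different processors, which exchange at most $ms$ bits in total and whose messages determine $U$. The merge tree, the deterministic merge rule, and the number of rounds are arbitrary.

**Large and intermediate ranks:** For $\sqrt n\le r\le n/4$ and memory of order $nr$, the factor $\sqrt{n/r}$ is optimal up to logarithms, even with polylogarithmically many passes. For ranks that grow with $n$ but stay well below $\sqrt n$, we do not know whether (1) is sharp.

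**One-pass processing:** At fixed rank and nearly linear memory, the best exponent for exactly one pass lies between $1/3$ and $1/2$. We have not determined it.

**Computational cost:** The method of Section 2 serves to establish sharpness and includes an exhaustive search. We have not optimized the constants or the logarithmic factors, and the constant in the lower bound is very small. The results describe asymptotic worst-case behavior.
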